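# Friends of friends: how far must influencers see?

Claude

*Autonomous unpublished manuscript*

### The value of network information in referral programs

**Abstract.** A monopolist pays informed consumers a flat bonus for each uninformed friend they bring, and consumers with common friends compete for the same bonuses. We compare her profit with that of an omniscient seller, who observes the whole network and all communication costs. Costs are i.i.d., nobody has more than $\Delta$ informed friends, and each informed consumer sees the network up to distance $r$. We determine the worst-case ratio between the two profits, up to a factor that does not depend on $r$ or $\Delta$. Let $h=\lceil r/2\rceil$. If costs have a nonincreasing density on $[0,\infty)$, the ratio has order $\Delta^{1/(2^{h+1}-2)}$. It is therefore bounded exactly when $r\ge 2\log_2\log_2\Delta-O(1)$. If the cost distribution is unrestricted, and the omniscient seller's margin is at least a fixed $m\in(0,1/4]$, the ratio has order $\max\{1,\Delta^{1/h}/h\}$, and a common lumpsum cost is the worst case. These rates are guaranteed in every equilibrium of a bonus set without observing the network. No one-shot procedure based on consumers' anonymous views and costs can improve on them.

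**JEL classification:** D42, D83, D85.

## 1 Introduction

A company that wants its customers to spread the word has two options. It can map their social network and hire the people whose audiences best cover the market. Or it can announce a reward for each new client and let customers select themselves. The second option needs no data, because it relies on what customers already know about their surroundings.

How much they need to know is not obvious. Carroni, Pin and Righi (2017, henceforth CPR) identify *congestion* as the central friction in referral programs: a person may hear about a product from several friends, but only one bonus is paid. The return from speaking then depends on how many rivals speak. Their decisions depend on their own rivals, and so on across the network. CPR cut this chain at the first step, since their consumers know only their own degree and the degree distributions. Real consumers know more than that, but far less than the whole network.

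This paper asks how far consumers must see for a flat bonus to substitute for network data. We keep the communication technology of CPR. Prices are fixed, an informed consumer pays a lumpsum cost to inform all her friends, and news travels one step. The network is arbitrary, subject to a bound $\Delta$ on the number of informed friends of any uninformed person. Costs are i.i.d. and independent of the network. Each informed consumer sees the network up to distance $r$. The benchmark is an *omniscient* seller, who sees all links and costs, chooses the speakers and pays them only their costs.

We find the worst-case ratio between omniscient profit and referral profit for every $r$ and $\Delta$, up to a constant factor.

| What a consumer sees | $r$ | Nonincreasing cost density | Arbitrary costs, margin at least $1/4$ |
|---|---|---|---|
| her own degree | 1 | $\Delta^{1/2}$ | $\Delta$ |
| her friends' degrees | 2 | $\Delta^{1/2}$ | $\Delta$ |
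| her rivals' degrees | 3 | $\Delta^{1/6}$ | $\Delta^{1/2}$ |
| her rivals' rivals' degrees | 5 | $\Delta^{1/14}$ | $\Delta^{1/3}$ |
| in general | $2h-1$ or $2h$ | $\Delta^{1/(2^{h+1}-2)}$ | $\max\{1,\Delta^{1/h}/h\}$ |

Each entry combines two results. First, a flat bonus achieves the rate on every network and in every equilibrium. In the third column it is enough to pay half of the price. Second, there are networks on which no one-shot procedure achieves a better rate, even if it pools the anonymous views and the costs of all consumers. In the worst case, then, menus, auctions and nonlinear rewards gain at most a constant factor over the flat bonus. What remains is the value of knowing the network.

Dispersion in costs reduces this value sharply. With a common cost, a bounded loss requires a radius of order $\log\Delta/\log\log\Delta$. With a nonincreasing density, order $\log\log\Delta$ is necessary and sufficient. In that case radius 7 secures one sixteenth of the omniscient profit on every network whose in-degrees are below one billion.

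The results also bear on the choice between a real and a virtual network that motivates CPR. With a nonincreasing density, a large loss from moving online requires that consumers lose information in the move. If they keep what they knew offline, the seller keeps at least half of her profit, whatever links are added.

Section 2 reviews related work. Section 3 describes the model and its equilibria. Section 4 contains the two main results, Propositions 2 and 3, and their consequences. Section 5 concludes. Proofs are in the appendices.

## 2 Related literature

Incentivized word of mouth is studied by Lobel, Sadler and Varshney (2017), who compare linear and nonlinear rewards, and by Leduc, Jackson and Johari (2017), who compare referrals with intertemporal pricing. Our model comes from CPR; see also Carroni, Pin and Righi (2020). In that model consumers know their own degree, as in Galeotti et al. (2010). Here their horizon is a parameter and the network is arbitrary.

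A second literature concerns the information of the seller. Candogan, Bimpikis and Ozdaglar (2012), Bloch and Quérou (2013) and Fainmesser and Galeotti (2016) study pricing with network data. Akbarpour, Malladi and Saberi (2018) and Eckles et al. (2019) study the value and the cost of such data for seeding. Field evidence shows that people can identify good diffusers (Banerjee et al. 2019), but that their knowledge of the network is local (Breza, Chandrasekhar and Tahbaz-Salehi 2018). We measure how far this local knowledge can replace the seller's data. Hutchcroft, Rospuskova and Tamuz (2026) ask a question in a similar spirit for coordination games.

Our comparison between equilibria and plans, Proposition 1, adapts the argument of Vetta (2002) for valid utility games. Anagnostides et al. (2026) use a related argument for budgeted payments to agents with participation costs. For a single agent, guarantees for linear contracts are given by Carroll (2015) and by Alon et al. (2023), whose slowly increasing distributions are close to our dispersion condition. Fujii (2025) shows that the gap between decentralized and full-information optima in Bayesian submodular games can be of order $\sqrt n$ with $n$ correlated players. Our contribution is to determine how a gap of this kind closes as the players' horizon grows.

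The closest technical work is in distributed computing, following Papadimitriou and Yannakakis (1993). Kuhn, Moscibroda and Wattenhofer (2016) prove that $k$ rounds of communication cannot approximate vertex cover better than $\Omega(d^{1/(k+1)}/k)$ on graphs of degree $d$. They give upper bounds of the form $d^{O(1/k)}$ for vertex cover and $n^{O(1/k)}$ for general covering programs. We borrow their method of hiding useful nodes among look-alikes in a graph without short cycles, with a different family of graphs. Our plans use two devices from this literature: falling thresholds on local loads (Kuhn and Wattenhofer 2005), and offers exchanged along links in large steps (Bar-Yehuda, Censor-Hillel and Schwartzman 2017; Ben-Basat et al. 2019).

In our terms, the last two papers minimize the cost of reaching everybody, and their approximation factor is about the in-degree. We maximize reach net of cost, and the dependence on the in-degree is the object of study. The rate in Proposition 3 has the same shape as the vertex cover lower bound, and we match it at every radius. We know of no earlier counterpart to the exponents in Proposition 2.

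## 3 Model

There are finite sets $I$ of informed and $J$ of uninformed consumers, linked by a bipartite network $G$. We write $N(v)$ for the set of friends of $v$. Every $j\in J$ has *in-degree* $|N(j)|\le\Delta$. Out-degrees are unrestricted. Two informed consumers are *rivals* if they have a common friend. If the set $S\subseteq I$ speaks, the number of people reached is
$$\Gamma(S)=\Big|\bigcup_{i\in S}N(i)\Big| .$$

Prices are fixed, as under Assumption 1 of CPR, and we omit the revenue from informed consumers. The unit of money is the expected revenue from one person reached. The monopolist pays a fraction $b\in(0,1)$ of the price for each referred sale. This bonus is split equally, in expectation, among the buyer's friends who spoke.

Consumer $i$ has a private cost $c_i\in[0,\infty]$ of speaking. Costs are i.i.d. with distribution function $K$, and $c(S)=\sum_{i\in S}c_i$. An infinite cost stands for a consumer who did not buy and so cannot refer. CPR's specification puts all finite costs at one point.

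The network is drawn from a common prior, jointly with a finite-valued private signal $\sigma_i$ for each $i\in I$. This joint distribution is arbitrary, and costs are independent of it. We call these data a *market*.

**Definition 1.** The *view* of radius $r\ge1$ of consumer $i$ is the subnetwork formed by all consumers within $r$ links of $i$, rooted at $i$ and with names removed. Consumers *see at distance $r$* if each signal $\sigma_i$ determines this view.

Signals may contain more than the view. Informed consumers decide simultaneously whether to speak, and we consider all Bayes–Nash equilibria. Let $y_i$ be the probability that $i$ speaks given $\sigma_i$, and let
$$s_i=E\Big[\sum_{j\in N(i)}\frac1{1+|N(j)\cap S\setminus\{i\}|}\ \Big|\ \sigma_i\Big]$$
be her expected number of credited referrals. She speaks if $c_i<bs_i$ and stays silent if $c_i>bs_i$. Hence
$$\Pr(c_i<bs_i\mid\sigma_i)\le y_i\le K(bs_i).\tag{1}$$
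An equilibrium exists by Kakutani's theorem, applied to the finitely many numbers $y_i(\sigma_i)$. We write $\Gamma^*$ for its expected reach and $\pi=(1-b)\Gamma^*$ for the profit.

### 3.1 Benchmarks

The omniscient seller earns
$$W=E\Big[\max_{T\subseteq I}\ \big(\Gamma(T)-c(T)\big)\Big].$$
Her *margin is at least $m$* if $W\ge m\,E[\Gamma(T^*)]$ for some optimal choice $T^*$.

**Definition 2.** A *procedure* selects the speakers $S$ as a function of the signals and costs of all informed consumers, and of an independent random draw. Its *surplus* is $E[\Gamma(S)-c(S)]$.

A procedure may be tailored to the prior. Any equilibrium of a one-shot referral program defines a procedure, whatever menus, bids or rewards the program uses. If participation is voluntary, the profit of the program is at most the surplus of that procedure.

Our guarantees use a much narrower class. A *plan* $x$ assigns to each $i$ a probability $x_i$ of speaking that depends only on $\sigma_i$. Let $K^{-1}(u)=\inf\{c\ge0:K(c)\ge u\}$. The least expected cost of speaking with probability $z$ is
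$$C(z)=\int_0^zK^{-1}(u)\,du ,$$
which is attained by speaking at the lowest cost realizations. The reach and the cost of a plan are
$$\bar\Gamma(x)=E\sum_{j\in J}\Big(1-\prod_{i\in N(j)}(1-x_i)\Big),\qquad \bar C(x)=E\sum_{i\in I}C(x_i).$$

**Proposition 1.** *In every market, for every equilibrium and every plan $x$:*

*(i) $\Gamma^*\ge\bar\Gamma(x)-\bar C(x)/b$;*

*(ii) if $K$ is concave on $[0,\infty)$ and $b=1/2$, then $\Gamma^*\ge\bar\Gamma(x)-\bar C(x)$.*

*Proof.* See Appendix A.1.

A consumer who stays silent expects few of her friends to remain uninformed, relative to her cost. Thus no plan based on the same information can add much reach cheaply. To bound profit from below, it is enough to show that a good plan exists. Neither the monopolist nor the consumers need to know that plan.

## 4 Seeing further

Throughout this section, $h=\lceil r/2\rceil$.

### 4.1 Dispersed costs

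For $\eta>0$, we call costs *$\eta$-dispersed* if
$$K(\alpha c)\ge\alpha^\eta K(c)\qquad\text{for all }\alpha\in[0,1],\ c\in[0,\infty).\tag{2}$$
This says that the elasticity of a consumer's willingness to speak is at most $\eta$. Every concave $K$ is 1-dispersed. Examples are exponential costs and costs uniform on $[0,\bar c]$. Set
$$q=1+\frac1\eta,\qquad \theta=\frac1{q+q^2+\dots+q^h}.$$
For $\eta=1$ this gives $\theta=1/(2^{h+1}-2)$.

**Proposition 2.** *Consider markets with $\eta$-dispersed costs and in-degrees at most $\Delta$, in which consumers see at distance $r$.*

*(i) There is $\kappa_\eta>0$, depending only on $\eta$, such that in every such market every equilibrium with $b=1/2$ gives*
$$\pi\ge\kappa_\eta\,\Delta^{-\theta}\,W.$$
*If $K$ is concave, then*
$$\pi\ \ge\ \frac{W}{8\max\{2,\ \Delta^{1/(2^{h+1}-2)}\}} .$$

*(ii) For every $\eta$, $r$ and $\Delta$ there is such a market, with $W>0$, in which every procedure has surplus at most $2^{\eta+6}\Delta^{-\theta}W$. For $\eta=1$ its costs are uniform.*

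*Proof.* See Appendices A.3 and B.1.

For fixed $\eta$, the worst-case loss stays bounded as $\Delta$ grows if and only if $r\ge2\log_q\log_2\Delta-O(1)$. The bonus in part (i) depends neither on the market nor on $r$ or $\Delta$.

The exponent has a simple source. Suppose that some useful influencers are mixed with a large crowd of look-alikes, who all address the same small audience. A consumer could tell which group she is in by counting her well-connected rivals. To prevent this, the useful influencers must be given a crowd of apparent rivals too. This second crowd must itself be a poor way of reaching the market, so most of its links must go to an even more congested audience. Every two steps of vision force one more layer of disguise.

With dispersed costs, a large crowd contains many people who speak almost for free. It is a poor channel only if its congestion is at least the $q$-th power of that in the previous layer. The bound $\Delta$ is therefore exhausted after about $\log_q\log_2\Delta$ layers. Part (i) shows that no network hides its useful influencers more efficiently.

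### 4.2 Arbitrary costs

A common lumpsum cost violates (2). Some condition on margins is then needed. For any $b<1$, a lone influencer with one friend and a cost between $b$ and $1$ stays silent, although $W>0$. Let
$$\Lambda=\max\{1,\ \Delta^{1/h}/h\}.$$

**Proposition 3.** *Consider markets with in-degrees at most $\Delta$ in which consumers see at distance $r$.*

*(i) Let $K$ be arbitrary, and let the omniscient margin be at least $m\in(0,1]$. Every equilibrium with $b=1-m/6$ gives*
$$\pi\ge\frac{(m/6)^4}{16e}\cdot\frac W\Lambda .$$

*(ii) For every $r$ and $\Delta$ there is such a market, with a common cost, $W>0$ and margin at least $1/4$, in which every procedure has surplus at most $16\,W/\Lambda$.*

*Proof.* See Appendices A.4 and B.1.

We have not optimized the constant in (i). The content of the proposition is the dependence on $r$ and $\Delta$. The smallest radius that keeps $\Lambda$ below a given constant is $(2+o(1))\ln\Delta/\ln\ln\Delta$. With a common cost there are no unusually cheap speakers, so each layer of disguise only needs to multiply congestion by a fixed factor.

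When consumers have a common cost and know only their own degree, the worst-case loss over networks is proportional to $\Delta$. A concave cost distribution lowers it to order $\sqrt\Delta$, and so does knowledge of rivals' degrees. The two together lower it to order $\Delta^{1/6}$.

### 4.3 Hubs and virtual networks

In this subsection $K$ is concave and $\theta=1/(2^{h+1}-2)$.

**Hubs.** Highly connected influencers play no role in the guarantees above. Highly connected receivers do, because they raise $\Delta$. At even radii, however, only the total number of links matters.

**Proposition 4.** *Let $K$ be concave, let $W>0$, and let consumers see at distance $2h$. Put $D=2E[\text{number of links}]/W$. Without any bound on degrees, every equilibrium with $b=1/2$ gives $\pi\ge W/(16\max\{2,D^\theta\})$.*

*Proof.* See Appendix B.2.

Suppose, for example, that the average in-degree is bounded and $W$ is proportional to $|J|$. Then radius 2 gives a constant share of $W$, however heavy the tails of the degree distributions are.

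**Profits.** Now let a real network $G$ and a virtual network $G'\supseteq G$ be drawn jointly, each with its own signals and with the same $K$. The in-degrees of $G'$ are at most $\Delta$. Let $\pi'$ be the profit in any online equilibrium with $b=1/2$.

**Proposition 5.** *Let $K$ be concave.*

*(i) If each consumer's online signal determines her offline signal, then $\pi'$ is at least half of the offline equilibrium profit from any bonus.*

*(ii) If consumers see at distance $r$ in $G'$, then $\pi'$ is at least the offline omniscient profit divided by $8\max\{2,\Delta^\theta\}$.*

*(iii) If $\Delta^\theta\ge16$, there is a pair $G\subseteq G'$ with uniform costs, in which each signal is the view of radius $r$ in the network in use, with the following property. Every online procedure has surplus at most $2^8\Delta^{-\theta}$ times the positive offline profit from $b=1/2$.*

*Proof.* See Appendix B.3.

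Under concavity, congestion alone costs at most a factor of two. An unbounded loss can arise only when consumers lose information by moving online, for instance because they cannot tell real ties from virtual ones.

**Welfare.** Take the uniform reservation values and the price $1/2$ of CPR. A person who receives the product for free then generates an expected surplus of two units. An omniscient planner who may use either network obtains
$$W^P=E\Big[\max_T\ \big(2\Gamma(T)-c(T)\big)\Big],$$
where reach is computed in $G'$. We measure welfare on the uninformed side of the market, net of communication costs.

**Proposition 6.** *Let $K$ be concave and let consumers see at distance $r$ in $G'$. Any choice of network, bonus and equilibrium that gives the monopolist at least $\pi'$ yields welfare at least $W^P/(32\max\{2,\Delta^\theta\})$.*

*Proof.* See Appendix B.4.

The monopolist may still rank the two networks differently from the planner, as CPR stress. With a radius of $2\log_2\log_2\Delta$, however, welfare stays within an absolute constant factor of the first best.

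## 5 Conclusion

A referral program delegates targeting to consumers, and its worst-case performance depends on how far they see. We have determined this dependence up to constant factors. With dispersed costs, the exponent of the loss falls geometrically with the radius. With a common cost and a margin bounded away from zero, it falls only in inverse proportion to the radius. In both cases a flat bonus attains the best rate that the consumers' information allows.

These are worst-case results, and typical networks may be much more favorable. The impossibility results concern one-shot procedures and anonymous views. A seller who collects named contact lists, or who runs trial campaigns, acquires information beyond those views. We have also kept the one-step diffusion of CPR. When new clients can refer in turn, speakers become complements as well as rivals, and the required radius remains open.

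## Appendix A: The guarantees

### A.1 Proof of Proposition 1

Let $u_i$ be i.i.d. uniform on $[0,1]$, independent of the network and the signals. Put $S=\{i:u_i\le y_i\}$ and $T=\{i:u_i\le x_i\}$. Given the network and the signals, equilibrium decisions are independent. So $E\Gamma(S)=\Gamma^*$, and $E\Gamma(T)=\bar\Gamma(x)$.

Let $e_i$ be the number of friends of $i$ not reached by $S\setminus\{i\}$. Then
$$\Gamma(T)\le\Gamma(S)+\sum_{i\in T\setminus S}e_i .$$
Given $\sigma_i$, the variable $e_i$ is independent of $u_i$ and has mean at most $s_i$. Therefore
$$\bar\Gamma(x)\le\Gamma^*+E\sum_i(x_i-y_i)^+s_i.\tag{3}$$

(i) By (1), $K^{-1}(u)\ge bs_i$ for all $u>y_i$. Hence $(x_i-y_i)^+s_i\le C(x_i)/b$, and (3) gives the claim.

(ii) Terms with $s_i=0$ vanish, so let $s_i>0$. A concave $K$ is continuous on $(0,\infty)$, so $y_i=K(s_i/2)$. By Jensen's inequality,
$$x_is_i-C(x_i)\le\int_0^1\big(s_i-K^{-1}(u)\big)^+du=\int_0^{s_i}K(c)\,dc\le s_iK(s_i/2)=s_iy_i .$$
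Hence $(x_i-y_i)^+s_i\le C(x_i)$, and (3) gives the claim. ∎

### A.2 A bound on the omniscient profit

For $\beta\in(0,1]$ and a fixed network $G$, let $W_\beta(G)=E\max_T[\Gamma(T)-c(T)/\beta]$, with the expectation taken over costs. Thus $W=E\,W_1(G)$.

**Claim 1.** *For every $J'\subseteq J$,*
$$W_\beta(G)\le|J\setminus J'|+\sum_{j\in J'}\min\Big\{1,\ \sum_{i\in N(j)}K\big(\beta\,|N(i)\cap J'|\big)\Big\}.$$

*Proof.* Count everybody outside $J'$ as reached for free. After this change, removing from $T$ a consumer with $c_i>\beta|N(i)\cap J'|$ cannot lower the objective. So the maximum is at most $|J\setminus J'|$ plus the number of $j\in J'$ who have a friend with $c_i\le\beta|N(i)\cap J'|$. Take expectations and use the union bound. ∎

### A.3 Proof of Proposition 2(i)

By (2), $K^{-1}(uK(k))\le u^{1/\eta}k$ for $u\in[0,1]$ and $k\ge0$. Integrating over $u$ gives
$$C(\alpha K(k))\le\frac{\alpha^q}q\,kK(k)\qquad\text{for }\alpha\in[0,1].\tag{4}$$
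Let $L=\max\{2,\Delta^\theta\}$, $d_0=1$ and $d_a=(Ld_{a-1})^q$. Then $d_h=L^{1/\theta}\ge\Delta$.

**Step 1: the plan.** Fix the network and set $J_h=J$. For $a=h,h-1,\dots,1$ define
$$k_i^a=|N(i)\cap J_a|,\qquad \lambda_j^a=\sum_{i\in N(j)}K(k_i^a),\qquad J_{a-1}=\{j\in J_a:\lambda_j^a\le d_{a-1}\}.$$
The sets shrink as $a$ falls, so $\lambda_j^{a-1}\le\lambda_j^a$. Also $\lambda_j^h\le\Delta\le d_h$. Hence
$$\lambda_j^a\le d_a\qquad\text{for }j\in J_a,\ 1\le a\le h.\tag{5}$$
For a constant $\varepsilon\in(0,1]$, let
$$x_i=\max_{1\le a\le h}\ \frac{\varepsilon\,K(k_i^a)}{Ld_{a-1}} .$$
The number $k_i^h$ is determined by the view of radius 1, and each further stage looks two links further. So $x_i$ is determined by the view of radius $2h-1\le r$, and $x$ is a plan.

**Step 2: its reach.** Let $a(j)$ be the smallest $a\ge1$ with $j\in J_a$. Put
$$z_j=\min\Big\{1,\ \max_{a(j)\le a\le h}\frac{\lambda_j^a}{Ld_{a-1}}\Big\},\qquad Z=E\sum_jz_j .$$
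We have $\sum_{i\in N(j)}x_i\ge\varepsilon z_j$. So $j$ is reached with probability at least $1-e^{-\varepsilon z_j}\ge(1-e^{-\varepsilon})z_j$. This gives $\bar\Gamma(x)\ge(1-e^{-\varepsilon})Z$.

**Step 3: its cost.** Bounding the maximum by a sum and using (4),
$$\sum_iC(x_i)\le\frac{\varepsilon^q}q\sum_{a=1}^h\frac1{d_a}\sum_ik_i^aK(k_i^a)=\frac{\varepsilon^q}q\sum_j\sum_{a=a(j)}^h\frac{\lambda_j^a}{d_a}.$$
The term $a=a(j)$ is at most $z_j$, by (5) and because $d_a\ge Ld_{a-1}$. If $a>a(j)$, then $\lambda_j^a\le d_{a-1}$, so $\lambda_j^a/(Ld_{a-1})\le z_j$. That term is therefore at most $z_j(Ld_{a-1})^{-1/\eta}$. Hence
$$\bar C(x)\le\frac{\varepsilon^q}qBZ\qquad\text{for any }B\ge1+\sum_{a\ge2}(Ld_{a-1})^{-1/\eta}.$$
Since $Ld_{a-1}\ge2^a$, we may take $B=(1-2^{-1/\eta})^{-1}$. For $\eta=1$ we have $Ld_{a-1}=L^{2^a-1}\ge8^{a-1}$, and we may take $B=8/7$.

**Step 4: comparison with $W$.** If $j\notin J_1$, then $\lambda_j^{a(j)}>d_{a(j)-1}$, so $Lz_j\ge1$. If $j\in J_1$, then $Lz_j\ge\min\{1,\lambda_j^1\}$. Claim 1 with $J'=J_1$ and $\beta=1$ gives $W\le LZ$.

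Take $\varepsilon=(8B)^{-\eta}$. Then $1-e^{-\varepsilon}\ge\varepsilon/2$ and $2B\varepsilon^q=\varepsilon/4$. Proposition 1(i) gives $\Gamma^*\ge\varepsilon Z/4$. As $L\le2\Delta^\theta$, we obtain $\pi\ge(\varepsilon/16)\Delta^{-\theta}W$.

If $K$ is concave, take $\eta=1$ and $\varepsilon=1/2$. Proposition 1(ii) gives
$$\Gamma^*\ge(1-e^{-1/2}-1/7)Z\ge Z/4,$$
so $\pi\ge W/(8L)$. ∎

### A.4 Proof of Proposition 3(i)

Let
$$\delta=m/6,\qquad b=1-\delta,\qquad L=2e\Delta^{1/h},\qquad R=\max\{1,\ L/(\delta h)\}.$$
For a finite cost $c$, let $n(c)=\max\{1,\lceil c/b^2\rceil\}$, and put $n(\infty)=\infty$.

**Step 1: the plan.** Fix the network. For each link $ij$ and each possible cost $c$ of consumer $i$, start with the *offer* $o_{ij}^1(c)=1/\Delta$. In rounds $g=1,\dots,h$ do the following.

1. Let $\tau_i^g(c)$ be the smaller of two numbers: the $n(c)$-th largest of the offers $o_{ij}^g(c)$, $j\in N(i)$, and $1-\sum_{g'<g}\tau_i^{g'}(c)$. If $|N(i)|<n(c)$, set $\tau_i^g(c)=0$.
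2. Put $w_{ij}^g(c)=\min\{o_{ij}^g(c),\tau_i^g(c)\}$ and $\lambda_j^g=\sum_{i\in N(j)}\int w_{ij}^g\,dK$.
3. If $\lambda_j^1+\dots+\lambda_j^g\le1/R$, put
$$o_{ij}^{g+1}(c)=\frac{L\,w_{ij}^g(c)}{\max\{1,L\lambda_j^g\}} .$$
Otherwise put $o_{ij}^{g+1}(c)=0$.

Write $\tau_i=\sum_g\tau_i^g\le1$ and $\lambda_j=\sum_g\lambda_j^g$. With $\varepsilon=\delta/2$, let $x_i=\varepsilon\int\tau_i\,dK$. By induction, $\tau_i^g$ is determined by the view of radius $2g-1$. So $x$ is a plan.

**Step 2: its reach and cost.** Each $\lambda_j^g$ is at most 1. For $g=1$ this follows from the bound on in-degrees, and for $g>1$ from item 3. The offers of $j$ stop once her cumulative load exceeds $1/R$. Hence $\lambda_j\le1+1/R\le2$. Put
$$z_j=\min\Big\{2,\ \sum_{i\in N(j)}\int\tau_i\,dK\Big\},\qquad Z=E\sum_jz_j .$$
Since $w_{ij}^g\le\tau_i^g$, we have $z_j\ge\lambda_j$. Consumer $j$ is reached with probability at least $1-e^{-\varepsilon z_j}\ge\varepsilon(1-\varepsilon)z_j$.

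If $\tau_i^g(c)>0$, at least $n(c)$ of the weights $w_{ij}^g(c)$ equal $\tau_i^g(c)$. So $c\,\tau_i^g(c)\le b^2\sum_jw_{ij}^g(c)$. One way for $i$ to speak with probability $x_i$ is to do so with probability $\varepsilon\tau_i(c)$ at cost $c$. Therefore
$$\sum_iC(x_i)\le\varepsilon\sum_i\int c\,\tau_i(c)\,dK(c)\le\varepsilon b^2\sum_j\lambda_j\le\varepsilon b^2\sum_jz_j .$$
Proposition 1(i) now gives
$$\pi=\delta\,\Gamma^*\ge\delta\varepsilon(1-\varepsilon-b)Z=\delta^3Z/4.\tag{6}$$

**Step 3: consumers with enough uncongested friends speak often.** Let $J'=\{j:\lambda_j\le1/R\}$. Fix $i$ and $c$ such that $Q=N(i)\cap J'$ is nonempty and $c\le b^3|Q|$. We show that
$$\tau_i(c)\ge1/R.\tag{7}$$
Drop $i$ and $c$ from the notation. The assumption on $c$ gives $n\le|Q|$ and $n-1\le b|Q|$.

If the second number in item 1 ever attains the minimum, then $\tau=1$ and (7) holds. So assume that $\tau^g$ is always the $n$-th largest offer. Members of $Q$ never stop their offers. By induction, $\tau^g$ and the weights $w_j^g$ for $j\in Q$ are positive. Define
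$$\phi^g=\ln\frac{L^{g-1}}{\Delta\tau^g},\qquad X^g=\sum_{j\in Q}\ln\frac{\tau^g}{w_j^g}\ \ge0 .$$
Then $\phi^1=X^1=0$. For $j\in Q$ and $g<h$, put
$$v_j=\ln\frac{L\tau^g}{o_j^{g+1}}=\ln\frac{\tau^g}{w_j^g}+\ln\max\{1,L\lambda_j^g\}\ \ge0 .$$
By item 2,
$$\ln\frac{\tau^{g+1}}{w_j^{g+1}}=\big(v_j-(\phi^{g+1}-\phi^g)\big)^+ .$$
No offer in round $g+1$ exceeds $L\tau^g$, so $\phi^{g+1}\ge\phi^g$. At most $n-1$ offers strictly exceed $\tau^{g+1}$. So the expression inside the positive part is nonnegative for at least $|Q|-n+1\ge\delta|Q|$ members of $Q$. For the other members, the positive part is at most $v_j$. Summing over $Q$ and using $\ln\max\{1,u\}\le u$,
$$X^{g+1}\le X^g+L\sum_{j\in Q}\lambda_j^g-\delta|Q|\,(\phi^{g+1}-\phi^g).$$
Now sum over $g<h$. Since $X^h\ge0$ and $\lambda_j\le1/R$ on $Q$, we get $\phi^h\le L/(\delta R)\le h$. Hence
$$\tau^h\ge\frac{L^{h-1}e^{-h}}\Delta=\frac{2^h}L\ge\frac{\delta h}L\ge\frac1R ,$$
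which proves (7).

**Step 4: comparison with $W$.** For $j\notin J'$ we have $Rz_j\ge R\lambda_j>1$. For $j\in J'$, (7) gives
$$Rz_j\ge\min\Big\{1,\sum_{i\in N(j)}K\big(b^3|N(i)\cap J'|\big)\Big\}.$$
By Claim 1, $E\,W_{b^3}(G)\le RZ$.

The margin condition gives $E\,c(T^*)\le(1-m)W/m$. Also $b^3\ge1-m/2$, so $b^{-3}-1\le m/(2-m)$. Therefore
$$E\,W_{b^3}(G)\ge W-(b^{-3}-1)\,E\,c(T^*)\ge W-\frac{1-m}{2-m}W\ge\frac W2 .$$
With (6) this yields $\pi\ge\delta^3W/(8R)$. Finally, $R\le2e\Lambda/\delta$. ∎

## Appendix B: The worst networks and other proofs

### B.1 Proof of Propositions 2(ii) and 3(ii)

We treat both statements together, with $q=1$ for the common cost. Fix positive rationals $\mu_0=1,\mu_1,\dots,\mu_h$ and integers $1=d_0<d_1<\dots<d_h\le\Delta$ such that
$$d_\ell\ge2\,(d_{\ell-1}/\mu_\ell)^q\qquad\text{for }1\le\ell\le h.\tag{8}$$
Their values are chosen in Step 4.

**Step 1: the market.** The *core* of the network has informed groups $A_0,\dots,A_h$ and uninformed groups $U_0,\dots,U_h$. Each member of $U_a$ has $n_{a\ell}$ friends in $A_\ell$, where
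$$n_{a\ell}=\begin{cases}d_a&\text{if }\ell=a,\\ d_{\ell-1}-d_{\ell-2}&\text{if }\ell\ge a+2,\\ 0&\text{otherwise.}\end{cases}$$
The sums telescope:
$$\sum_{\ell\le t}n_{a\ell}=d_{t-1}\qquad\text{whenever }a<t\le h.\tag{9}$$
In particular, all in-degrees in the core are at most $d_h$.

Let $\nu_\ell=\sum_a\mu_an_{a\ell}$, so that $\nu_0=1$ and $\nu_\ell\ge\mu_\ell d_\ell$. Take $|U_a|=M\mu_a$ and $|A_\ell|=M\nu_\ell/k$. Give each member of $A_\ell$ exactly $k\mu_an_{a\ell}/\nu_\ell$ links to $U_a$, hence $k$ links in all. We can choose $k$ arbitrarily large, and then $M$, so that these numbers are integers. Both sides count $M\mu_an_{a\ell}$ links between $U_a$ and $A_\ell$. So a multigraph with these degrees exists.

We may assume that the core has no cycle of length at most $4h$. To see this, let $\mathcal E$ be its set of links. Replace each node $v$ by copies $(v,\omega)$, $\omega\in\{0,1\}^{\mathcal E}$. For each link $e=ij$ and each $\omega$, join $(i,\omega)$ to $(j,\omega')$, where $\omega'$ differs from $\omega$ exactly in coordinate $e$. This preserves all degrees between groups and only rescales $M$. A cycle in the new graph projects to a closed walk that never immediately retraces a link and uses each link an even number of times. The links of this walk contain a cycle, so the length of the shortest cycle at least doubles. Repeat as often as needed.

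Next, attach to each uninformed node enough new informed nodes of degree one, called *leaves*, to bring her in-degree to $\Delta$. The prior assigns the informed consumers to the informed nodes uniformly at random. Each signal is the view of radius $r$.

For $q>1$, let $K(c)=\min\{1,2c/(qk)\}^\eta$. This satisfies (2), and it is uniform on $[0,k]$ when $\eta=1$. For $q=1$, let all costs equal $k/2$. In both cases $C(z)=kz^q/2$. Hiring all of $A_0$ reaches all of $U_0$ at expected cost $M/2$. So
$$W\ge M/2.\tag{10}$$

**Step 2: views are constant on each $A_\ell$, and coincide on $A_0$ and $A_1$.** We use the standard device of iterated colors (Angluin 1980). In the core, let $\chi_0(v)$ record whether $v$ is informed. Let $\chi_{s+1}(v)$ consist of $\chi_0(v)$ and the multiset of colors $\chi_s$ of the friends of $v$. By induction, $\chi_{s+1}$ determines $\chi_s$, and each $\chi_s$ is constant on each group.

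We claim that $A_0,\dots,A_{h+1-g}$ share the color $\chi_{2g-1}$, for $1\le g\le h$. For $g=1$ this holds because all these nodes have degree $k$. Assume the claim for some $g<h$, and let $a\le h-g$. By (9), a member of $U_a$ has $d_{h-g}$ friends in $A_0\cup\dots\cup A_{h+1-g}$. She has $d_{\ell-1}-d_{\ell-2}$ friends in each later group $A_\ell$. These numbers do not depend on $a$, so $U_0,\dots,U_{h-g}$ share $\chi_{2g}$. For $\ell\le h-g$, all $k$ friends of a member of $A_\ell$ lie in those groups. So $A_0,\dots,A_{h-g}$ share $\chi_{2g+1}$, which completes the induction. In particular, $A_0$ and $A_1$ share $\chi_{2h-1}$.

The view of radius $2h-1$ in the core is a tree, and the color of its root determines it. Indeed, $\chi_{2h-1}$ of the root lists $\chi_{2h-2}$ of its children. For any other node with known color $\chi_s$, $s\ge1$, the colors $\chi_{s-1}$ of its children are found by deleting one copy of its parent's color $\chi_{s-1}$ from the multiset. This rebuilds the tree level by level.

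The view of radius $2h$ in the full network is also a tree. It is obtained by adding children to each uninformed node of the previous tree until her degree is $\Delta$. So it too is determined by $\chi_{2h-1}$. Since $r\le2h$, Step 2 follows.

**Step 3: the surplus of a procedure.** Exchanging the occupants of two nodes with the same view preserves the prior, and changes nobody's signal or cost. So the occupants of the two nodes speak with the same probability. Call this probability $x_\ell$ on $A_\ell$. By Step 2, $x_0=x_1$.

The occupant of any node has cost distribution $K$. Hence group $A_\ell$ incurs an expected cost of at least $|A_\ell|C(x_\ell)\ge M\mu_\ell d_\ell x_\ell^q/2$. By the union bound, a member of $U_0$ is reached from the core with probability at most
$$x_0+\sum_{\ell\ge2}d_{\ell-1}x_\ell=\sum_{\ell=1}^hd_{\ell-1}x_\ell .$$
Count $U_1,\dots,U_h$ as fully reached. A leaf $i$ adds at most $(1-c_i)^+$ to the surplus, which has mean at most $K(1)$. So the surplus divided by $M$ is at most
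$$\sum_{\ell=1}^h\Big(\mu_\ell+d_{\ell-1}x_\ell-\tfrac12\mu_\ell d_\ell x_\ell^q\Big)+K(1)\,\Delta\sum_{a=0}^h\mu_a .$$
Put $u=d_{\ell-1}x_\ell/\mu_\ell$. By (8), the $\ell$-th term is at most $\mu_\ell(1+u-u^q)\le2\mu_\ell$. Therefore
$$\text{surplus}\le M\Big(2\sum_{\ell=1}^h\mu_\ell+K(1)\,\Delta\sum_{a=0}^h\mu_a\Big).\tag{11}$$
Here $K(1)\to0$ as $k\to\infty$. For $q=1$, $K(1)=0$ once $k>2$.

**Step 4: the parameters.**

*Dispersed costs.* Let $L=\lfloor2^{-\eta-3}\Delta^\theta\rfloor$. If $L=0$, the claimed bound exceeds $W$, and a single link with $K(c)=\min\{1,c\}^\eta$ will do. Otherwise take
$$\mu_\ell=\frac1{2^\ell L},\qquad d_\ell=\big\lceil2(2^\ell Ld_{\ell-1})^q\big\rceil\le(2^{\ell+2}Ld_{\ell-1})^q\qquad(1\le\ell\le h).$$
Then (8) holds, and
$$\log_2d_h\le\sum_{\ell=1}^hq^{h+1-\ell}\,(\ell+2+\log_2L).$$
The weights $q^{h+1-\ell}$ add up to $1/\theta$. The weighted mean of $\ell$ is at most the mean of the untruncated geometric distribution, which is $q/(q-1)=\eta+1$. So $d_h\le(2^{\eta+3}L)^{1/\theta}\le\Delta$, as required.

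Since $\sum_{\ell\ge1}\mu_\ell<1/L$, (11) is at most $2M/L$ for large $k$. By (10) and $L\ge2^{-\eta-4}\Delta^\theta$, this is at most $2^{\eta+6}\Delta^{-\theta}W$.

*Common cost.* Let $L=\lfloor\Delta^{1/h}/2\rfloor$. If $L<h$, then $\Lambda<2$, and a single link with cost $1/2$ will do. Otherwise $\Lambda=\Delta^{1/h}/h$. Take $\mu_\ell=1/L$ for $\ell\ge1$, $d_\ell=(2L)^\ell$ and $k>2$. Then (8) holds and $d_h\le\Delta$. There are $M(1+h/L)\le2M$ uninformed consumers, so by (10) the margin is at least $1/4$. By (10), (11) and $L\ge\Delta^{1/h}/4$, the surplus is at most
$$2hM/L\le4hW/L\le16\,W/\Lambda .\qquad∎$$

### B.2 Proof of Proposition 4

Repeat Appendix A.3 with $D$ in place of $\Delta$, starting from $J_h=\{j:|N(j)|\le D\}$ and setting $z_j=0$ outside $J_h$. Now $k_i^h$ is determined by the view of radius 2, so the plan is determined by the view of radius $2h$. Steps 2 and 3 are unchanged, and they give $\pi\ge Z/8$. Step 4 gives $W\le E|J\setminus J_h|+LZ$. Each person outside $J_h$ has more than $D$ links, so $E|J\setminus J_h|\le W/2$. Hence $\pi\ge W/(16L)$, where $L=\max\{2,D^\theta\}$. ∎

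### B.3 Proof of Proposition 5

(i) Let $x_i$ be the speaking probabilities in an offline equilibrium. Expected bonuses cover expected costs, which are at least $\bar C(x)$. So the offline profit is at most $\bar\Gamma(x)-\bar C(x)$, with reach computed in $G$. By assumption $x$ is also a plan online, where its reach is at least as large. Proposition 1(ii) gives the claim.

(ii) Adding links cannot lower $W$. Apply Proposition 2(i) to $G'$.

(iii) Let $G'$ be the network of Appendix B.1 for $\eta=1$. Here $L=\lfloor\Delta^\theta/16\rfloor\ge\Delta^\theta/32$. Let $G$ consist of the links between $A_0$ and $U_0$. Offline, each member of $A_0$ has $k$ friends and no rivals. With $b=1/2$ she speaks with probability $1/2$, so the profit is $M/4$. Online, every procedure has surplus at most $2M/L\le2^8\Delta^{-\theta}\cdot M/4$. ∎

### B.4 Proof of Proposition 6

Let $W$ be the omniscient profit in $G'$. We first show that $W\ge W^P/4$. Toss an independent fair coin for each $i$. Let $\tilde c_i=c_i/2$ on heads and $\tilde c_i=\infty$ on tails. The distribution function of $\tilde c_i$ is $K(2c)/2\le K(c)$. So these costs are stochastically higher than the original ones, and
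$$W\ge E\max_T\,[\Gamma(T)-\tilde c(T)] .$$
Let $T$ be the planner's choice under the costs $c_i$, and keep those members whose coin shows heads. Averaging over the coins, their reach is at least $\Gamma(T)/2$ and their cost under $\tilde c$ is $c(T)/4$. Hence $W\ge W^P/4$.

Consumers have nonnegative expected payoffs, so welfare is at least profit. By assumption profit is at least $\pi'$. By Proposition 2(i),
$$\pi'\ge\frac{W}{8\max\{2,\Delta^\theta\}}\ge\frac{W^P}{32\max\{2,\Delta^\theta\}}.\qquad∎$$
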